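# Income Mobility and the Coverage of Simultaneous Confidence Bands for Ratios of Quantile Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for ratios of quantile functions and growth incidence curves are commonly calibrated for independent samples, although many surveys interview the same households twice. We determine when such bands remain valid if the overlap is ignored. For proportional quantile densities, asymptotic coverage is preserved for all band shapes, levels and overlaps if and only if every income mobility matrix has trace at least one. Equivalently, Shorrocks' mobility index never exceeds one. This holds whenever later income is stochastically increasing in earlier income. The two-sample Kolmogorov–Smirnov test and the Doksum–Sievers band are then asymptotically conservative for paired data with arbitrary continuous marginals. Positive quadrant dependence is not sufficient at any level. Under arbitrary dependence, coverage is at least $e^{-1/2}$ times its nominal value, and this constant is best possible. We also give a critical value that is valid for every dependence structure and requires no re-sampling.

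## 1 Introduction

Consider positive random variables $X_1$ and $X_2$, such as household expenditure in two survey years, with distribution functions $F_j$ and quantile functions $Q_j$. The ratio
$$
g(p)=\frac{Q_2(p)}{Q_1(p)},\qquad p\in(0,1),
$$
records how much each quantile has grown. Its annualised version $G(p)=\{g(p)\}^m-1$, where $1/m$ is the time between the surveys, is the growth incidence curve of Ravallion and Chen (2003). Dunker, Klasen and Krivobokova (2017) constructed simultaneous confidence bands for $g$ and $G$. If the quantile densities of $\log X_1$ and $\log X_2$ are proportional, their standardised estimation error tends to a Brownian bridge, and the critical value comes from the Kolmogorov distribution.

That construction assumes independent samples. In a panel or a rotating panel, some or all households appear in both. The curve $g$ is unaffected, because it depends only on the marginal distributions, unlike the non-anonymous curves of Grimm (2007) and Bourguignon (2011). The distribution of its estimator does change, and the identifiers needed to estimate this change are not always released. We therefore ask whether the band remains valid if the overlap is ignored.

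One might expect that it does, since the two incomes of a household are positively related. At a fixed $p$, positive quadrant dependence indeed reduces the asymptotic variance. The same condition makes the Wilcoxon test asymptotically conservative (Hollander, Pledger and Lin, 1974). For a simultaneous band, however, point-wise variances do not decide the matter. The usual tool is the inequality of Anderson (1955), which requires the overlap to reduce the variance of *every* linear functional. Gleser and Moore (1983) used a condition of this kind for serially dependent data. It fails in simple monotone models of income dynamics, as shown in Section 2.2.

Other work calibrates with the help of the linked pairs (Lombard, 2005; Wang and Tang, 2021; Beare and Clarke, 2022), or allows arbitrary dependence by combining separate confidence statements for the two samples (Dufour and He, 2025). We know of no earlier criterion for the validity of the independent-sample calibration, even for the Kolmogorov–Smirnov test.

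The criterion turns out to be a familiar one from mobility research. Divide the population into classes by income rank, and form the matrix of transition probabilities between the two years. We show that the worst relative loss of coverage, per unit of overlap, is determined exactly by the infimum of the trace of this matrix over all classifications. No band loses coverage if and only if the trace index of Shorrocks (1978) never exceeds its value under independence. Stochastically increasing income dynamics always satisfy this condition, while positively quadrant dependent ones need not.

Our analysis builds on the differentiation formula behind the proof of the Gaussian correlation inequality by Royen (2014). The closest argument is the proof of Theorem 4 in Royen (2015), which combines that formula with concavity of the log-determinant to compare entry-wise ordered correlation matrices. We use the same step, but neither equal variances nor ordered correlations are available here. Their place is taken by an identity for the trace of the mobility matrix.

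Section 2 derives the limiting process and compares it with the Brownian bridge. Section 3 turns the comparison into statements about confidence bands. Section 4 gives numerical values and Section 5 concludes. All proofs are in the Appendix.

## 2 Estimation and asymptotic distribution

### 2.1 Overlapping samples

**Assumption 1.** The pair $(X_1,X_2)$ is positive and has continuous marginal distribution functions. The data come from $n_1+n_2-n_0$ independent copies of this pair. Both coordinates are recorded for $n_0$ of them, only $X_1$ for $n_1-n_0$, and only $X_2$ for $n_2-n_0$.

All limits are taken as $n=\min\{n_1,n_2\}\to\infty$. Let $\widehat F_j$ and $\widehat Q_j$ be the empirical distribution and quantile functions of sample $j$, and put $\widehat g=\widehat Q_2/\widehat Q_1$. The ranks $U_j=F_j(X_j)$ are uniform, and their joint distribution function is the copula $C$. Write
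$$
\Gamma(u,v)=\min(u,v)-uv,\qquad K(u,v)=C(u,v)-uv,\qquad \bar K(u,v)=\frac{K(u,v)+K(v,u)}{2}.
$$

Let $\widehat H_j$ be the empirical distribution function of the values of $U_j$ in sample $j$, and set $\mathbb B_j(p)=\sqrt{n_j}\{\widehat H_j(p)-p\}$. Each $\mathbb B_j$ has covariance $\Gamma$, and
$$
\operatorname{Cov}\{\mathbb B_1(u),\mathbb B_2(v)\}=\frac{n_0}{\sqrt{n_1n_2}}\,K(u,v).
$$
For fixed $s>0$ define
$$
D_n(p;s)=\frac{s\sqrt{n_2}\,\mathbb B_1(p)-\sqrt{n_1}\,\mathbb B_2(p)}{\sqrt{n_1+s^2n_2}},\qquad \rho_n(s)=\frac{2sn_0}{n_1+s^2n_2}\in[0,1].
$$
Up to sign, $D_n$ is the linearisation of the process studied by Dunker et al. (2017). Its covariance is $\Gamma-\rho_n(s)\bar K$. For $s=1$ and $n_1=n_2$, the number $\rho_n(s)$ is the share of households interviewed twice.

**Lemma 1.** *Let Assumption 1 hold. The copula may vary with the sample sizes, provided it converges point-wise to $C$.*

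*(i) If $n_0/\sqrt{n_1n_2}\to\omega$, then $(\mathbb B_1,\mathbb B_2)$ converges weakly in the supremum norm to jointly Gaussian Brownian bridges $(B_1,B_2)$ with cross-covariance $\omega K$.*

*(ii) If $\rho_n(s)\to\rho$, then $D_n(\cdot\,;s)$ converges weakly to a centred Gaussian process $Z_\rho$ with continuous paths and covariance $\Gamma-\rho\bar K$.*

A *boundary* is a positive continuous function $w$ on a closed interval $I\subseteq[0,1]$ of positive length. Its coverage is
$$
\Psi(\rho,w)=\mathbb P\{|Z_\rho(p)|\le w(p)\text{ for all }p\in I\}.
$$
Since $Z_0$ is a Brownian bridge, $\Psi(0,w)$ is the nominal coverage. A constant $c$ in place of $w$ always refers to $I=[0,1]$. The Kolmogorov critical value $c_\alpha$ solves $\Psi(0,c_\alpha)=1-\alpha$.

### 2.2 Mobility matrices

A *classification* is a finite set $J=\{p_1<\dots<p_d\}\subset(0,1)$. With $p_0=0$ and $p_{d+1}=1$, it defines the classes $E_i=(p_{i-1},p_i]$, $i=1,\dots,d+1$. The mobility matrix $M_J$ has entries $\mathbb P(U_2\in E_l\mid U_1\in E_i)$. Its trace and Shorrocks' index are
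$$
t_J=\sum_{i=1}^{d+1}\frac{\mathbb P(U_1\in E_i,\,U_2\in E_i)}{p_i-p_{i-1}},\qquad S_J=\frac{d+1-t_J}{d}.
$$
Both equal one under independence, and $S_J\le1$ is equivalent to $t_J\ge1$. We set $t_\emptyset=1$ and
$$
\delta(C)=1-\inf_J t_J\in[0,1].
$$

Call $C$ *stochastically increasing* if it is concave in its first argument, or if it is concave in its second. Concavity in the first argument says that $\mathbb P(U_2>v\mid U_1=u)$ is non-decreasing in $u$. It holds in every model $X_2=\psi(X_1,\varepsilon)$ in which $\varepsilon$ is independent of $X_1$ and $\psi$ is non-decreasing in $X_1$. Call $C$ *positively quadrant dependent* if $K\ge0$. This is a weaker property (Lehmann, 1966).

A subscript $J$ on a kernel denotes its matrix on $J\times J$.

**Lemma 2.** *(i) For every non-empty classification, $\operatorname{tr}(\Gamma_J^{-1}\bar K_J)=t_J-1$.*

*(ii) If $C$ is stochastically increasing, then $\delta(C)=0$.*

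Part (ii) is the known fact that a monotone transition matrix has trace at least one (Conlisk, 1990). By part (i), the mean eigenvalue of $\Gamma_J^{-1}(\Gamma_J-\rho\bar K_J)$ is $1-\rho+\rho S_J$. This is the mean design effect of Rao and Scott (1981). Anderson's inequality would require the *largest* eigenvalue to be at most one.

The difference matters. Take three classes of equal size, uniform ranks within each pair of classes, and
$$
M_J=\frac12\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix}.
$$
This copula is stochastically increasing. Nevertheless, a full overlap raises the variance of $Z_\rho(2/3)-Z_\rho(1/3)$ from $2/9$ to $1/3$.

### 2.3 Comparison with the Brownian bridge

Our main result shows that the traces of the mobility matrices control the coverage exactly.

**Theorem 1.** *(i) For every copula $C$ and every boundary $w$, the function $\rho\mapsto e^{\delta(C)\rho/2}\,\Psi(\rho,w)$ is non-decreasing on $[0,1]$. In particular,*
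$$
\Psi(\rho,w)\ge e^{-\delta(C)\rho/2}\,\Psi(0,w).
$$

*(ii) The exponent is optimal for each copula:*
$$
\inf_{w}\ \inf_{0<\rho\le1}\ \frac2\rho\log\frac{\Psi(\rho,w)}{\Psi(0,w)}=\inf_J\operatorname{tr}M_J-1 .
$$

*(iii) For every $\rho\in(0,1]$, the infimum of $\Psi(\rho,w)/\Psi(0,w)$ over all copulas and boundaries equals $e^{-\rho/2}$.*

**Corollary 1.** *The following statements are equivalent.*

*(a) $S_J\le1$ for every non-empty classification $J$.*

*(b) For every boundary $w$, the coverage $\Psi(\rho,w)$ is non-decreasing in $\rho$.*

*(c) $\Psi(\rho,w)\ge\Psi(0,w)$ for every boundary $w$ and every $\rho\in[0,1]$.*

*They hold for every stochastically increasing copula.*

Statement (c) ranges over all shapes and all nominal levels. The boundaries that prove necessity, and sharpness in Theorem 1, are narrow and have low nominal coverage. The next result shows that failure also occurs for the ordinary Kolmogorov boundary at any prescribed level, even when the overlap increases no point-wise variance.

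**Theorem 2.** *For every $c>0$ and $\rho\in(0,1]$ there is an exchangeable, positively quadrant dependent copula with $\Psi(\rho,c)<\Psi(0,c)$.*

For one-sided statements we obtain a slightly weaker conclusion than for two-sided ones.

**Corollary 2.** *If $\delta(C)=0$, then for all $\rho\in[0,1]$ and all boundaries $w$,*
$$
\mathbb P\{Z_\rho(p)\le w(p)\text{ for all }p\in I\}\ge\{\Psi(0,w)\}^{1/2}.
$$

At Smirnov's one-sided critical value, defined by $e^{-2c^2}=\alpha<1/2$, we have $\Psi(0,c)\ge1-2\alpha$. The one-sided error is therefore at most $1-\sqrt{1-2\alpha}$, which is about $0.0513$ for $\alpha=0.05$.

Finally, suppose that nothing is known about the copula. Let $W$ be a standard Wiener process, let $\Phi$ be the standard normal distribution function, and set
$$
\beta(c)=\mathbb P\Big\{\sup_{0\le p\le1/2}|W(p)|>c\Big\}=4\sum_{k=0}^\infty(-1)^k\big[1-\Phi\{(2k+1)\sqrt2\,c\}\big].
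$$

**Theorem 3.** *For every $c>0$,*
$$
\{1-\beta(c)\}^2\le\inf_{C,\ \rho\in[0,1]}\Psi(\rho,c)\le1-\beta(c).
$$

Thus the worst error probability is determined within a factor of two. We write $\tilde c_\alpha$ for the solution of $\{1-\beta(c)\}^2=1-\alpha$.

## 3 Simultaneous confidence bands

### 3.1 Bands indexed by rank

Throughout this subsection, $I\subset(0,1)$ is a fixed compact interval.

**Assumption 2.** The functions $\mathcal Q_j=\log Q_j$, $j=1,2$, are continuously differentiable on $(0,1)$, with derivatives $q_j>0$.

**Assumption 3.** There is an $s>0$ with $q_1=sq_2$ on $I$.

Assumption 3 is the proportionality condition of Dunker et al. (2017). It holds when both incomes are log-normal, and when growth is the same at all ranks. Put $\sigma_n^2(p)=q_1^2(p)/n_1+q_2^2(p)/n_2$. We consider bands
$$
\widehat g(p)e^{-\widehat w(p)}\le g(p)\le\widehat g(p)e^{\widehat w(p)},\qquad p\in I, \tag{1}
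$$
where $\sup_I|\widehat w/\sigma_n-w|\to0$ in probability for some boundary $w$. Bands for $G$ follow by a monotone transformation.

Under Assumption 3, the plug-in band of Dunker et al. (2017) is the case $w\equiv c_\alpha$, provided $s$ and the $q_j$ are estimated consistently, uniformly on $I$. Each $q_j$ is estimated from a single sample, so the overlap does not affect this consistency.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(i) If Assumption 3 holds and $\rho_n(s)\to\rho$, the coverage of (1) converges to $\Psi(\rho,w)$. For $w\equiv c_\alpha$ the limit is at least $1-\alpha$ whenever $\delta(C)=0$. For $w\equiv\tilde c_\alpha$ it is at least $1-\alpha$ for every copula.*

*(ii) Suppose that Assumption 3 fails, that $n_1/n_2$ has a limit in $(0,\infty)$, and that $n_0/\sqrt{n_1n_2}\to\omega>0$. Then there are a stochastically increasing copula and a boundary $w$ on $I$ for which the limiting coverage of (1) is strictly smaller than with independent samples.*

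Hence proportionality is exactly the condition on the marginals under which all bands (1) keep their coverage in all stochastically increasing panels.

### 3.2 Bands indexed by income

The restriction on the marginals disappears if growth is plotted against initial income. Define
$$
\gamma(x)=\frac{Q_2\{F_1(x)\}}{x}\qquad\text{for } 0<F_1(x)<1,
$$
so that $g(p)=\gamma\{Q_1(p)\}$. If $Q_1$ is continuous, the curves $g$ and $\gamma$ differ only by an increasing change of the horizontal axis. Whether growth is positive below the poverty line, and whether it decreases with income, can then be expressed through either curve.

The band of Doksum and Sievers (1976), see also Switzer (1976), assigns to $x$ the interval
$$
\Big\{y>0:\ |\widehat F_1(x)-\widehat F_2(xy)|\le c\sqrt{1/n_1+1/n_2}\Big\}. \tag{2}
$$
Its coverage is the probability that (2) contains $\gamma(x)$ for all $x$ with $0<F_1(x)<1$. When $F_1=F_2$, this equals the acceptance probability of the two-sample Kolmogorov–Smirnov test with critical value $c$.

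**Theorem 5.** *Let Assumption 1 hold.*

*(i) For $c=c_\alpha$, the infimum of the coverage of (2) over all continuous marginals, all $n_0$ and all copulas with $\delta(C)=0$ converges to $1-\alpha$. In particular, the Kolmogorov–Smirnov test is asymptotically conservative for paired or partly paired data, uniformly over stochastically increasing copulas.*

*(ii) For $c=\tilde c_\alpha$, the infimum over all continuous marginals, all $n_0$ and all copulas has lower limit at least $1-\alpha$.*

## 4 Numerical illustration

Table 1 compares critical values. They are evaluated from the formulae above, not simulated.

| $\alpha$ | $\delta(C)=0$: $c_\alpha$ | Any copula: necessary | Any copula: $\tilde c_\alpha$ | Anderson: $\sqrt2c_\alpha$ | Union bound: $\sqrt2c_{\alpha/2}$ |
|---|---|---|---|---|---|
| 0.10 | 1.22 | 1.39 | 1.58 | 1.73 | 1.92 |
| 0.05 | 1.36 | 1.58 | 1.76 | 1.92 | 2.09 |
| 0.01 | 1.63 | 1.98 | 2.14 | 2.30 | 2.45 |

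*Table 1: Asymptotic critical values for overlapping samples.*

The column headed "necessary" solves $\beta(c)=\alpha$. By Theorem 3, no smaller value is valid for all copulas and overlaps. The Anderson column uses the fact that $2\Gamma-(\Gamma-\rho\bar K)$ is positive semi-definite. The last column combines two one-sample bands for $n_1=n_2$.

Theorem 3 improves on both of these general bounds. It also shows that the worst limiting coverage of the unadjusted 95% Kolmogorov band lies between about $0.79$ and $0.89$.

Ignoring the overlap can cost precision. Suppose that a share $\theta$ of households keep their rank and the others draw a new rank independently. Then $K=\theta\Gamma$ and $S_J=1-\theta$, so $Z_\rho$ is a Brownian bridge multiplied by $\sqrt{1-\rho\theta}$. For $\rho=\theta=1/2$, the nominal 95% band has limiting coverage $0.985$. A calibration based on the linked pairs, when these are available, then gives a narrower band.

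## 5 Conclusion

Whether bands designed for repeated cross-sections can be used in panels is decided by Shorrocks' index. Stochastically increasing incomes always pass the criterion, whereas positive quadrant dependence gives no such guarantee. The conclusion holds for rank-indexed bands under proportional quantile densities, and for income-indexed bands with any continuous marginals.

The results are asymptotic and assume that the selection of re-interviewed households does not depend on income. We have not determined the exact worst-case critical value between the two bounds of Theorem 3.

## A Appendix

### A.1 Proofs of Section 2

**Proof of Lemma 1**

Whatever the copula, each $\mathbb B_j$ is a uniform empirical process. The pair is therefore asymptotically tight, and its limit points have continuous paths. Any linear combination of finitely many of its values is a sum over independent households of centred terms that are uniformly $O(n^{-1/2})$. The covariances converge, so Lindeberg's theorem gives (i).

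For (ii), pass to a subsequence along which $n_0/\sqrt{n_1n_2}$ and the two coefficients in $D_n$ converge. Every such subsequence has a continuous centred Gaussian limit with covariance $\Gamma-\rho\bar K$. ∎

**Proof of Lemma 2**

The finite-dimensional density of the Brownian bridge gives
$$
x^\top\Gamma_J^{-1}x=\sum_{i=1}^{d+1}\frac{(x_i-x_{i-1})^2}{p_i-p_{i-1}},\qquad x_0=x_{d+1}=0 .
$$
The kernel $\bar K$ vanishes on the edges of the unit square. Its increment over $E_i\times E_i$ is $\mathbb P(U_1\in E_i,U_2\in E_i)-(p_i-p_{i-1})^2$. Dividing by $p_i-p_{i-1}$ and summing over $i$ proves (i).

For (ii), note that $t_J$ does not change when $U_1$ and $U_2$ are exchanged. We may thus assume concavity in the first argument. Then
$$
\mu_i(v)=\frac{C(p_i,v)-C(p_{i-1},v)}{p_i-p_{i-1}}
$$
is non-increasing in $i$. Since $\mu_1(0)=0$ and $\mu_{d+1}(1)=1$,
$$
t_J=\sum_{i=1}^{d+1}\{\mu_i(p_i)-\mu_i(p_{i-1})\}=1+\sum_{i=1}^{d}\{\mu_i(p_i)-\mu_{i+1}(p_i)\}\ge1. \qquad∎
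$$

For Theorem 1 we need the following result. For $A\subseteq\{1,\dots,d\}$, write $\lambda_A=\prod_{i\in A}\lambda_i$ and $\partial_A=\prod_{i\in A}\partial/\partial x_i$. Also let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where all $\lambda_i\ge0$.

**Theorem 6** (Royen, 2014; Latała and Matlak, 2017, Lemmas 7 and 8 and the end of Section 2). *For every positive definite $d\times d$ matrix $\Sigma$ there is a probability density $h_\Sigma$ on $(0,\infty)^d$ with the following properties. For every $A$, including the empty set, $\partial_Ah_\Sigma$ is integrable and has Laplace transform $\lambda_A\det(\mathrm{Id}+\Lambda\Sigma)^{-3/2}$. Its integral over every box $\prod_i(0,x_i]$ is non-negative.*

**Lemma 3.** *Let $\Sigma_0$ be positive definite, let $\Sigma_1$ be positive semi-definite, and put $\Sigma_\tau=(1-\tau)\Sigma_0+\tau\Sigma_1$. Suppose that $\delta\ge0$ and that all principal submatrices satisfy*
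$$
\operatorname{tr}\{\Sigma_{0,A}^{-1}(\Sigma_{1,A}-\Sigma_{0,A})\}\le\delta .
$$
*For $w_1,\dots,w_d>0$ and $Y\sim\mathcal N(0,\Sigma_\tau)$, set $P(\tau)=\mathbb P(|Y_i|\le w_i\text{ for all }i)$. Then $e^{\delta\tau/2}P(\tau)$ is non-decreasing on $[0,1]$.*

**Proof of Lemma 3**

For $\tau<1$, the matrix $\Sigma_\tau$ is positive definite. The density $f_\tau$ of $(Y_i^2/2)_{i\le d}$ has Laplace transform $L_\tau^{-1/2}$, where
$$
L_\tau=\det(\mathrm{Id}+\Lambda\Sigma_\tau)=\sum_A\lambda_A\det\Sigma_{\tau,A}
$$
and the empty determinant is one. On a compact subinterval of $[0,1)$, the explicit Gaussian density bounds $|\partial_\tau f_\tau(x)|$ by a multiple of
$$
\Big(1+\sum_ix_i\Big)\,e^{-\kappa\sum_ix_i}\prod_ix_i^{-1/2}
$$
for some $\kappa>0$. We may therefore differentiate under the integral sign.

We have $L_\tau^{-1/2}=L_\tau L_\tau^{-3/2}$ and $\partial_\tau L_\tau^{-1/2}=-\frac12(\partial_\tau L_\tau)L_\tau^{-3/2}$. Theorem 6 and uniqueness of Laplace transforms give, almost everywhere,
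$$
f_\tau=\sum_A\det\Sigma_{\tau,A}\;\partial_Ah_{\Sigma_\tau},\qquad 
\partial_\tau f_\tau=-\frac12\sum_A(\partial_\tau\det\Sigma_{\tau,A})\;\partial_Ah_{\Sigma_\tau}.
$$
Integrate both identities over $\prod_i(0,w_i^2/2]$, and let $a_A(\tau)\ge0$ be the integral of $\partial_Ah_{\Sigma_\tau}$. The first identity shows that the weights $\nu_A(\tau)=a_A(\tau)\det\Sigma_{\tau,A}/P(\tau)$ sum to one. The second becomes
$$
\partial_\tau\log P(\tau)=-\frac12\sum_A\nu_A(\tau)\,\partial_\tau\log\det\Sigma_{\tau,A}. \tag{3}
$$

Let $e_1,e_2,\dots$ be the eigenvalues of $\Sigma_{0,A}^{-1}(\Sigma_{1,A}-\Sigma_{0,A})$. They are real and at least $-1$. Hence
$$
\partial_\tau\log\det\Sigma_{\tau,A}=\sum_i\frac{e_i}{1+\tau e_i}\le\sum_ie_i\le\delta .
$$
The empty set contributes $0\le\delta$. By (3), $\partial_\tau\log P(\tau)\ge-\delta/2$ on $[0,1)$. Finally, the box is closed, so weak convergence gives $\limsup_{\tau\uparrow1}P(\tau)\le P(1)$. ∎

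**Lemma 4.** *Let $Y$ and $Y'$ be centred Gaussian processes with continuous paths on $I$. Suppose that their covariance matrices $\Sigma$ and $\Sigma'$ on a finite non-empty set $J\subset I$ are non-singular. Then the infimum over boundaries $w$ on $I$ satisfies*
$$
\inf_w\frac{\mathbb P(|Y|\le w\text{ on }I)}{\mathbb P(|Y'|\le w\text{ on }I)}\le\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}.
$$

**Proof of Lemma 4**

Take $w(p)=t+k\operatorname{dist}(p,J)$. As $k\to\infty$, the events $\{|Y|\le w\text{ on }I\}$ increase. By continuity of the paths, their union lies between $\{\max_J|Y|<t\}$ and $\{\max_J|Y|\le t\}$. These two events have the same probability. As $t\downarrow0$, it is asymptotic to $(2t)^{|J|}(2\pi)^{-|J|/2}(\det\Sigma)^{-1/2}$. The same argument applies to $Y'$. ∎

**Proof of Theorem 1**

(i) On a finite grid in $I\cap(0,1)$, apply Lemma 3 with $\Sigma_0=\Gamma$ and $\Sigma_1=\Gamma-\bar K$. Every subset $A$ of the grid is a classification. By Lemma 2, its trace in Lemma 3 is $1-t_A\le\delta(C)$. Now take increasing grids whose union is dense in $I$. The grid probabilities converge to $\Psi(\rho,w)$ for every $\rho$, and monotonicity passes to the limit.

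(ii) By (i), the left side is at least $-\delta(C)$. For the reverse inequality, fix a non-empty $J$. For $\rho<1$, the matrix $\Gamma_J-\rho\bar K_J$ is positive definite. Lemma 4 gives
$$
\inf_w\frac2\rho\log\frac{\Psi(\rho,w)}{\Psi(0,w)}\le-\frac1\rho\log\det(\mathrm{Id}-\rho\Gamma_J^{-1}\bar K_J).
$$
As $\rho\downarrow0$, the right side tends to $t_J-1$ by Lemma 2. The value $t_\emptyset-1=0$ is approached by constant boundaries $c\to\infty$.

(iii) The lower bound follows from (i), because $\delta(C)\le1$. For the upper bound, let $J$ define $d+1$ classes of equal size. Let $C$ be the uniform distribution on the union of the squares $E_i\times E_l$ with $i\ne l$.

The increments of $K$ over diagonal and off-diagonal squares are $-(d+1)^{-2}$ and $d^{-1}(d+1)^{-2}$. Those of $\Gamma$ are $d(d+1)^{-2}$ and $-(d+1)^{-2}$. Hence $\bar K_J=-\Gamma_J/d$. By Lemma 4, the infimum is at most $(1+\rho/d)^{-d/2}$, which tends to $e^{-\rho/2}$ as $d\to\infty$. ∎

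**Proof of Corollary 1**

Statement (a) means $\delta(C)=0$, so it implies (b) by Theorem 1(i). Clearly (b) implies (c), and (c) implies (a) by Theorem 1(ii). The last assertion is Lemma 2(ii). ∎

**Proof of Theorem 2**

Let $T(p)=\max\{0,\min(p,1/2-p)\}$. For $0<\varepsilon\le1$ set
$$
K(u,v)=\varepsilon\{T(u)T(1-v)+T(1-u)T(v)\}.
$$
The two products have essentially disjoint supports and $|T'|\le1$, so $uv+K(u,v)$ has a non-negative density. It is an exchangeable copula, and $K\ge0$.

Lévy's construction writes a Brownian bridge as
$$
B(p)=2\min(p,1-p)Y+4T(p)\xi_1+4T(1-p)\xi_2+R(p).
$$
Here $Y=B(1/2)$, the variables $\xi_1,\xi_2$ are $\mathcal N(0,1/8)$, and $R$ consists of four bridges on the quarters of $[0,1]$. All these components are independent. Giving $(\xi_1,\xi_2)$ correlation $r$, with everything else unchanged, adds $2rK/\varepsilon$ to the covariance. Thus $Z_\rho$ corresponds to $r=-\rho\varepsilon/2$.

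Define
$$
\phi(y,\xi)=\mathbb P\Big(\sup_{[0,1/2]}|B|\le c\ \Big|\ Y=y,\ \xi_1=\xi\Big).
$$
By the symmetry $p\mapsto1-p$, the coverage is $\mathbb E_r\{\phi(Y,\xi_1)\phi(Y,\xi_2)\}$. Differentiating the bivariate normal density shows that its derivative at $r=0$ is
$$
8\,\mathbb E\{\chi(Y)^2\},\qquad\text{where }\chi(y)=\mathbb E\{\xi_1\phi(y,\xi_1)\}.
$$
If this derivative is positive, the theorem follows by taking $\varepsilon$ small.

Let $k_t(x,y)$ be the transition density of a Wiener process killed on leaving $(-c,c)$, and let $\varphi_{1/2}$ be the $\mathcal N(0,1/2)$ density. Since $\xi_1=B(1/4)-Y/2$, we have for $|y|<c$
$$
\chi(y)\varphi_{1/2}(y)=\int_{-c}^ck_{1/4}(0,z)\,z\,k_{1/4}(z,y)\,dz-\frac y2\,k_{1/2}(0,y). \tag{4}
$$
The integral and $k_{1/2}(0,y)$ are both series in the functions $\sin\{l\pi(y+c)/(2c)\}$, $l\ge1$, with exponentially decreasing coefficients. Their second derivatives therefore vanish at $y=c$.

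Consequently, the second derivative of the right side of (4) at $y=c$ equals $-\partial_yk_{1/2}(0,c)$. This is strictly positive by Hopf's boundary lemma for the heat equation. So the continuous function $\chi$ is not identically zero on $(-c,c)$, and $\mathbb E\{\chi(Y)^2\}>0$. ∎

**Proof of Corollary 2**

Since $C(u,v)\le\min(u,v)$, we have $\Gamma-\rho\bar K\ge(1-\rho)\Gamma\ge0$ point-wise. Gaussian vectors with non-negative covariances are associated (Pitt, 1982), so an increasing and a decreasing event have non-positive correlation. Apply this to $\{Z_\rho\ge-w\}$ and $\{Z_\rho\le w\}$ on finite grids, and pass to the limit. The two events have equal probability, so
$$
\Psi(0,w)\le\Psi(\rho,w)\le\{\mathbb P(Z_\rho\le w\text{ on }I)\}^2. \qquad∎
$$

**Proof of Theorem 3**

For $u<v$, $E=(u,v]$ and $\ell=v-u$,
$$
\operatorname{Var}\{Z_\rho(v)-Z_\rho(u)\}=\ell-(1-\rho)\ell^2-\rho\,\mathbb P(U_1\in E,U_2\in E)\le\ell. \tag{5}
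$$
On a grid in $(0,1/2]$, let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of $W$ and $Z_\rho$. For a subset $A=\{p_1<\dots<p_d\}$ and $p_0=0$, independence of the increments of $W$ and (5) give
$$
\operatorname{tr}(\Sigma_{0,A}^{-1}\Sigma_{1,A})=\sum_{i=1}^d\frac{\operatorname{Var}\{Z_\rho(p_i)-Z_\rho(p_{i-1})\}}{p_i-p_{i-1}}\le d .
$$
Lemma 3 applies with $\delta=0$. Refining the grid yields
$$
\mathbb P\Big(\sup_{[0,1/2]}|Z_\rho|\le c\Big)\ge1-\beta(c).
$$
The same bound holds for $Z_\rho(1-\cdot)$.

By the Gaussian correlation inequality (Royen, 2014), the intersection of two symmetric closed convex sets has centred Gaussian measure at least the product of their measures. Applying it to the two halves of $[0,1]$ proves the lower bound.

For the upper bound take $\rho=1$ and $U_2=1-U_1$. On $[0,1/2]$, the covariance of $Z_1$ is $\min(u,v)$. By (5), $Z_1(1-p)=Z_1(p)$. Hence $\Psi(1,c)=1-\beta(c)$. ∎

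### A.2 Proofs of Section 3

For a centred Gaussian process $Y$ with continuous paths, the function $t\mapsto\mathbb P(|Y|\le tw\text{ on }I)$ is positive and log-concave on $(0,\infty)$, and therefore continuous. Weak convergence thus implies convergence of the coverage probabilities below.

**Proof of Theorem 4**

Put $\widehat{\mathcal Q}_j=\log\widehat Q_j$. Under Assumption 2, Hadamard differentiability of the quantile map (van der Vaart, 1998, Lemma 21.4) gives
$$
\sup_I\big|\sqrt{n_j}(\widehat{\mathcal Q}_j-\mathcal Q_j)+q_j\mathbb B_j\big|\to0
$$
in probability. This statement involves only one sample, so it holds for every copula. Uniformly on $I$, it follows that
$$
\frac{\log\widehat g-\log g}{\sigma_n}=a_n\mathbb B_1-b_n\mathbb B_2+o_P(1),\qquad a_n=\frac{q_1}{\sqrt{n_1}\,\sigma_n},\quad b_n=\frac{q_2}{\sqrt{n_2}\,\sigma_n}.
$$

(i) Under Assumption 3, the leading term is $D_n(\cdot\,;s)$. Lemma 1 gives the limit $\Psi(\rho,w)$. The two lower bounds follow from Corollary 1 and Theorem 3, since restricting a band to $I$ can only increase its coverage.

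(ii) The weights converge uniformly to positive continuous functions $a$ and $b$ with $a^2+b^2=1$, and $a/b$ is proportional to $q_1/q_2$. By Lemma 1, the limiting process is $aB_1-bB_2$. Choose $p_1,p_2\in I$, in either order, with $a_1/b_1<a_2/b_2$, where $a_i=a(p_i)$ and $b_i=b(p_i)$.

Take a Lipschitz function $\eta\ge0$ with $\eta(p_1)=1$ and $\eta(0)=\eta(p_2)=\eta(1)=0$. Set
$$
K(u,v)=\varepsilon\,\Gamma(u,p_2)\,\eta(v).
$$
For small $\varepsilon>0$, the function $uv+K(u,v)$ is a copula. It is concave in $u$, hence stochastically increasing.

Write $\Gamma_{il}=\Gamma(p_i,p_l)$. The covariance matrix $\Sigma$ of the limiting process at $p_1,p_2$ has entries
$$
\Sigma_{11}=\Gamma_{11}-2\omega\varepsilon a_1b_1\Gamma_{12},\qquad \Sigma_{22}=\Gamma_{22},\qquad \Sigma_{12}=(a_1a_2+b_1b_2)\Gamma_{12}-\omega\varepsilon a_2b_1\Gamma_{22}.
$$
The value $\varepsilon=0$ gives the limit for independent samples, for which $\Sigma$ is non-singular. Using $a_2^2+b_2^2=1$, we obtain
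$$
\frac{\partial\det\Sigma}{\partial\varepsilon}\Big|_{\varepsilon=0}=2\omega\,\Gamma_{12}\Gamma_{22}\,b_1b_2\,(a_2b_1-a_1b_2)>0 .
$$
The determinant is therefore larger for small $\varepsilon>0$ than for $\varepsilon=0$. Lemma 4 supplies the required boundary. ∎

**Proof of Theorem 5**

By continuity of the marginals, almost surely $\widehat F_1(x)=\widehat H_1\{F_1(x)\}$ for all $x$, and $\widehat F_2\{Q_2(p)\}=\widehat H_2(p)$ for all $p\in(0,1)$. Hence (2) covers $\gamma$ if and only if $\sup_p|D_n(p;1)|\le c$. The probability of this event does not depend on the marginals.

Take any sequence of sample sizes with $n\to\infty$, together with overlaps and copulas. Copulas are equicontinuous, so every subsequence has a further subsequence along which the copulas converge to some $C$ and $\rho_n(1)\to\rho$. By Lemma 1, the coverage converges to $\Psi(\rho,c)$ along it.

For each $J$, the trace $t_J$ is continuous in the copula. The property $\delta=0$ therefore passes to the limit, and Corollary 1 gives $\Psi(\rho,c_\alpha)\ge1-\alpha$. The independence copula attains this bound, which proves (i). Part (ii) follows in the same way from Theorem 3. ∎
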